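\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\def\bth{\boldsymbol{\theta}}
\def\bx{\boldsymbol{x}}
\def\by{\boldsymbol{y}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\begin{document}

\title[Regularity of the Shell Model]{An Elementary Proof of Regularity for the Shell Model with Space-Only Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2010]{Primary 62F12; Secondary 60H15}
\keywords{Shell model, space-only noise, local asymptotic normality, regular statistical model, Hellinger affinity}

\begin{abstract}
We give a short proof of the regularity theorem of Cialenco, Kim, and Lototsky for the shell model with space-only noise. The estimates come from one Gaussian integral and the inequalities of Jensen and Bernoulli. Three of the four regularity conditions are obtained under the original assumptions. The remaining one, a H\"older estimate, can be false under those assumptions if the noise intensity is allowed to approach zero. Our bound for it is sharp up to an absolute constant, so the argument covers every case in which the theorem is true.
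\end{abstract}

\maketitle

\section{Introduction}

Many estimation problems for stochastic evolution equations reduce, in Fourier coordinates, to problems about independent observations with different distributions; see the survey \cite{Cialenco2018}. For equations with \emph{space-only noise}, this approach was developed by Cialenco, Kim, and Lototsky \cite{CKL}, and the additive case was pursued in \cite{CK}. A typical multiplicative example is the shell version of the heat equation with a random potential,
$$
u_t=\theta\boldsymbol{\Delta}u+\sigma\sum_k u_k\xi_kh_k,
$$
in which each Fourier mode $u_k$ has its own random growth rate. More generally, consider
\begin{equation}\label{eq:shell}
\dot u+(\theta A+A_0)u=\sum_{k=1}^\infty(\sigma q_k+p_k)u_k\xi_kh_k,
\end{equation}
where
\begin{itemize}
\item $\{h_k\}$ is an orthonormal basis of a Hilbert space, $u_k=(u,h_k)$, and $u_k(0)\ne0$;
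\item $Ah_k=\mu_kh_k$ and $A_0h_k=\nu_kh_k$;
\item the numbers $\mu_k,\nu_k\in\bR$, $q_k>0$, and $p_k\ge0$ are given;
\item the $\xi_k$ are independent standard normal variables;
\item the unknown pair $\bth=(\theta,\vartheta)$, $\vartheta=\sigma^2$, ranges over an open set $\Theta\subseteq\bR\times(0,+\infty)$.
\end{itemize}
The main theorem of \cite{CKL}, Theorem~2.5 there, asserts that if
\begin{equation}\label{eq:div}
\sum_{k=1}^\infty\frac{\mu_k^2}{(q_k+p_k)^2}=+\infty,\qquad
\sum_{k=1}^\infty\frac{q_k^2}{(q_k+p_k)^2}=+\infty,
\end{equation}
then the likelihood ratio of the first $N$ modes satisfies four conditions R1--R4. These conditions are the input for the Ibragimov--Khasminskii theory of maximum likelihood and Bayesian estimators \cite[Chapter III]{IK}. The only earlier proof known to us is the one in \cite{CKL}, and our goal is a simpler one. The statement itself needs a correction. The results are as follows.
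\begin{enumerate}
\item Conditions R1, R2, and R4 follow from \eqref{eq:div} alone. So does R3 if $\vartheta$ is bounded away from zero on $\Theta$. Otherwise R3 follows from a polynomial lower bound on $p_k/q_k$; see Section~\ref{sec:shell}.
\item Assumption \eqref{eq:div} does not imply R3 in general. For every open $\Theta$, our estimate yields R3 whenever R3 is true. If $\Theta$ is a product of intervals, then the sufficient condition in (1) is also necessary; see Section~\ref{sec:small}.
\end{enumerate}
Section~\ref{sec:ex} contains examples, including one where \eqref{eq:div} holds and the maximum likelihood estimator fails to exist.

The only limit theorem we need is the continuity theorem for moment generating functions (\cite{Curtiss}, combined with the Cram\'er--Wold device): if $\bE e^{\bx\cdot X_N}\to e^{|\bx|^2/2}$ for all $\bx\in\bR^2$, then $X_N$ converges in law to $\mathcal N(0,I_2)$. Below, sums and products without limits run over $k=1,\dots,N$. The letters $c,C$ denote positive absolute constants, and $C_K$ may depend on the model and on a compact set $K\subset\Theta$.

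\section{The Shell Model}\label{sec:shell}

This section recalls the statistical experiment of \cite{CKL} and proves its regularity. Solving \eqref{eq:shell} mode by mode gives the observations
$$
Y_k=\frac1t\ln\frac{u_k(t)}{u_k(0)}=-(\theta\mu_k+\nu_k)+w_k\xi_k,\qquad w_k=\sigma q_k+p_k.
$$
Let $L_N(\theta,\vartheta)$ be the likelihood of $Y_1,\dots,Y_N$. The Fisher information matrix is diagonal, with entries
$$
\Psi_N=\sum\frac{\mu_k^2}{w_k^2},\qquad \Phi_N=\frac1{2\vartheta}\sum\frac{q_k^2}{w_k^2}.
$$
For $\bx=(s,\tau)$, the local likelihood ratio is
$$
Z_{N,\bth}(\bx)=\frac{L_N(\bth(\bx))}{L_N(\bth)},\qquad
\bth(\bx)=\big(\theta+s\Psi_N^{-1/2},\ \vartheta+\tau\Phi_N^{-1/2}\big).
$$
This requires $\Psi_N>0$, so only such $N$ are considered; under \eqref{eq:div}, at most finitely many are excluded. Put $U_N(\bth)=\{\bx:\bth(\bx)\in\Theta\}$. Expectations are taken under the base point $\bth$.

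\begin{definition}[{\cite[Definition 2.3]{CKL}}]
Regularity of $Z_{N,\bth}$ means that the following holds for each compact $K\subset\Theta$.
\begin{enumerate}
\item[R1.] If $\bth_N$ and $\bth_N(\bx_N)$ lie in $K$ and $\bx_N\to\bx=(s,\tau)$, then
$$
\ln Z_{N,\bth_N}(\bx_N)=s\eta_N+\tau\zeta_N-\tfrac12|\bx|^2+\varepsilon_N,
$$
where, under $\bth_N$, $(\eta_N,\zeta_N)\to\mathcal N(0,I_2)$ in law and $\varepsilon_N\to0$ in probability.
\item[R2.] Both $\Psi_N$ and $\Phi_N$ tend to infinity, for each $\vartheta>0$.
\item[R3.] There are $a,B>0$ such that
$$
\bE\big|Z_{N,\bth}^{1/8}(\bx)-Z_{N,\bth}^{1/8}(\by)\big|^8\le B(1+R^a)|\bx-\by|^4
$$
for all $N$, $R>0$, $\bth\in K$, and $\bx,\by\in U_N(\bth)$ with $|\bx|,|\by|<R$.
\item[R4.] Given $p>0$, there is $N_0$ such that $|\bx|^p\,\bE Z_{N,\bth}^{1/2}(\bx)$ is bounded over $N>N_0$, $\bth\in K$, and $\bx\in U_N(\bth)$.
\end{enumerate}
\end{definition}

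In R3 the base density cancels. If $f$ and $g$ are the densities of $(Y_1,\dots,Y_N)$ under $\bth(\bx)$ and $\bth(\by)$, then
\begin{equation}\label{eq:J}
\bE\big|Z_{N,\bth}^{1/8}(\bx)-Z_{N,\bth}^{1/8}(\by)\big|^8
=\int_{\bR^N}\big|f^{1/8}-g^{1/8}\big|^8=:J(f,g).
\end{equation}
This already shows that \eqref{eq:div} cannot imply R3. Take $\Theta=(0,+\infty)^2$ and $p_k\equiv0$, and let $\bth(\bx)=(\theta,\epsilon^2)$, $\bth(\by)=(\theta,4\epsilon^2)$. By scaling, $J(f,g)$ is a positive number independent of $\epsilon$, while $|\bx-\by|\to0$ as $\epsilon\to0$ and $\bx,\by$ stay bounded. To state the corrected theorem, set
$$
\sigma_*=\inf\big\{\sqrt\vartheta:(\theta,\vartheta)\in\Theta\big\},\qquad
S_N=\sum\frac{q_k^2}{(q_k+p_k)^2}.
$$

\begin{theorem}\label{th:main}
Under \eqref{eq:div}, conditions R1, R2, and R4 hold. Condition R3 also holds, so that $Z_{N,\bth}$ is regular, if $\sigma_*>0$ or, more generally, if there are $C_0,\gamma>0$ such that
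\begin{equation}\label{eq:bdry}
q_k\le C_0(1+S_N)^\gamma(\sigma_*q_k+p_k)\quad\text{for all $N$ and all $k\le N$.}
\end{equation}
\end{theorem}

The proof rests on the Gaussian integral
\begin{equation}\label{eq:gauss}
\bE e^{a\xi_1^2+b\xi_1}=(1-2a)^{-1/2}e^{b^2/(2-4a)},\qquad a<\tfrac12,
\end{equation}
and on the following consequence of it.

\begin{proposition}\label{prop:Q}
Let $Q=\sum\big(a_k(\xi_k^2-1)+b_k\xi_k\big)$ with real coefficients, so that $\bE Q^2=\sum(2a_k^2+b_k^2)$.
\begin{enumerate}
\item If $\delta=\max_k|a_k|\le\frac14$, then $\big|\ln\bE e^Q-\frac12\bE Q^2\big|\le2\delta\,\bE Q^2$.
\item In all cases, $\bE Q^8\le C(\bE Q^2)^4$.
\end{enumerate}
\end{proposition}

\begin{proof}
By \eqref{eq:gauss} and the power series of the logarithm,
$$
\ln\bE e^Q-\tfrac12\bE Q^2=\sum\Big(\sum_{j\ge3}\frac{(2a_k)^j}{2j}+\frac{a_kb_k^2}{1-2a_k}\Big).
$$
The $k$-th term is at most $2\delta(2a_k^2+b_k^2)$ in absolute value, which gives (1). For (2), scale $Q$ so that $\bE Q^2=\frac18$. Then $\delta\le\frac14$, and (1) applied to $\pm Q$ gives $\bE Q^8\le8!\,\bE\cosh Q\le8!\,e^{1/8}$.
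\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Write $Z=Z_{N,\bth}$ and
$$
m_k=\frac{\mu_k}{w_k\sqrt{\Psi_N}},\qquad r_k=\frac{\sigma q_k}{w_k},\qquad n=\sum r_k^2=2\vartheta^2\Phi_N.
$$
Then $\sum m_k^2=1$ and $0<r_k\le1$. The idea is to treat $n$, rather than $N$, as the sample size. Let $\sigma\rho$ be the noise intensity at $\bth(\bx)$, and let $w_kv_k$ be the standard deviation of $Y_k$ there. Thus
\begin{equation}\label{eq:rho}
\tau=\sqrt{n/2}\,(\rho^2-1),\qquad v_k=1+r_k(\rho-1),
\end{equation}
each $v_k$ lies between $1$ and $\rho$, and
\begin{equation}\label{eq:Z}
Z(\bx)=\prod\frac1{v_k}\exp\Big(\frac{\xi_k^2}2-\frac{(\xi_k+sm_k)^2}{2v_k^2}\Big).
\end{equation}

\smallskip\noindent\emph{Conditions R1 and R2.}
The ratio $w_k/(q_k+p_k)$ lies between $1$ and $\sigma$. Hence
\begin{equation}\label{eq:n}
\min(1,\vartheta)\,S_N\le n\le\max(1,\vartheta)\,S_N,
\end{equation}
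and \eqref{eq:div} gives $\Psi_N\to\infty$ and $n\to\infty$, uniformly for $\vartheta$ in compact subsets of $(0,+\infty)$. This contains R2.

With $\alpha_k=1-v_k^{-2}$, formula \eqref{eq:Z} reads
\begin{align*}
\ln Z(\bx)={}&-s\sum(1-\alpha_k)m_k\xi_k+\frac12\sum\alpha_k(\xi_k^2-1)\\
&-\frac{s^2}2\sum(1-\alpha_k)m_k^2+\frac12\sum\big(\alpha_k+\ln(1-\alpha_k)\big).
\end{align*}
Let $\bx$ stay bounded and $n\to\infty$. By \eqref{eq:rho}, $|v_k-1|\le|\rho-1|=O(n^{-1/2})$, and
$$
\alpha_k=\tau r_k\sqrt{2/n}\;\frac{v_k+1}{(\rho+1)v_k^2}
=\tau r_k\sqrt{2/n}\,\big(1+O(n^{-1/2})\big),
$$
with constants depending only on the bound for $|\bx|$. So the second line of the expansion is $-\frac12s^2-\frac12\tau^2+O(n^{-1/2})$. The first line is obtained from $s\eta_N+\tau\zeta_N$, where
$$
\eta_N=-\sum m_k\xi_k,\qquad \zeta_N=\frac1{\sqrt{2n}}\sum r_k(\xi_k^2-1),
$$
by multiplying each coefficient by $1+O(n^{-1/2})$. The variables $\xi_k$ and $\xi_k^2-1$ are all orthogonal, and $\bE(s\eta_N+\tau\zeta_N)^2=|\bx|^2$. Therefore
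$$
\bE\big|\ln Z(\bx)-s\eta_N-\tau\zeta_N+\tfrac12|\bx|^2\big|^2=O(1/n).
$$
Apply this at $\bth_N$ and $\bx_N$. Replacing $\bx_N$ by its limit in the linear and quadratic terms costs $o(1)$ in $L_2$, so $\varepsilon_N\to0$ in $L_2$. Finally, for any fixed $(s,\tau)\in\bR^2$, Proposition~\ref{prop:Q}(1) with $\delta\le|\tau|/\sqrt{2n}$ gives
$\bE e^{s\eta_N+\tau\zeta_N}\to e^{(s^2+\tau^2)/2}$. This proves R1.

\smallskip\noindent\emph{Condition R3.}
Let $\bth(\bx)=(\theta_0,\sigma_0^2)$ and $\bth(\by)=(\theta_1,\sigma_1^2)$, labeled so that $\sigma_0\le\sigma_1$. Interpolate $(\theta_t,\sigma_t)$ linearly for $0\le t\le1$, and let $f_t$ be the corresponding density. It is defined even if the path leaves $\Theta$. Under $f_t$, the score $\partial_t\ln f_t$ has the law of
$$
\sum\frac{q_k(\sigma_1-\sigma_0)(\xi_k^2-1)-\mu_k(\theta_1-\theta_0)\xi_k}{\sigma_tq_k+p_k},
$$
whose second moment is at most
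\begin{equation}\label{eq:D}
D^2=\sum\frac{\mu_k^2(\theta_1-\theta_0)^2+2q_k^2(\sigma_1-\sigma_0)^2}{(\sigma_0q_k+p_k)^2}.
\end{equation}
Since $f_1^{1/8}-f_0^{1/8}=\frac18\int_0^1f_t^{1/8}\,\partial_t\ln f_t\,dt$, Jensen's inequality and Proposition~\ref{prop:Q}(2) give
\begin{equation}\label{eq:upper}
J(f_0,f_1)\le8^{-8}\int_0^1\Big(\int_{\bR^N}|\partial_t\ln f_t|^8f_t\Big)dt\le CD^8.
\end{equation}

It remains to bound $D$. Let $\by=(s',\tau')$ and $\rho'=\sigma_1/\sigma\ge\rho$. Then
$$
D^2\le\big((s'-s)^2+2n(\rho'-\rho)^2\big)\max_kv_k^{-2},\qquad
\tau'-\tau=\sqrt{n/2}\,(\rho'-\rho)(\rho'+\rho).
$$
If $\rho\ge\frac12$, then $v_k\ge\frac12$ and $\rho+\rho'\ge1$, so $D^2\le16|\bx-\by|^2\le32R|\bx-\by|$.

If $\rho<\frac12$, then $R>|\tau|>\frac34\sqrt{n/2}$, so $n<4R^2$. In this case
$$
(s'-s)^2+2n(\rho'-\rho)^2\le2R|s'-s|+2\sqrt{2n}\,(\tau'-\tau)\le8R|\bx-\by|,
$$
and, by \eqref{eq:bdry} and \eqref{eq:n},
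$$
\frac1{v_k}=\frac{\sigma q_k+p_k}{\sigma_0q_k+p_k}\le1+\frac{\sigma q_k}{\sigma_*q_k+p_k}\le C_K(1+R)^{2\gamma}.
$$
In both cases $D^2\le C_K(1+R)^{4\gamma+1}|\bx-\by|$. Now \eqref{eq:J} and \eqref{eq:upper} give R3 with $a=16\gamma+4$.

\smallskip\noindent\emph{Condition R4.}
Applying \eqref{eq:gauss} to the square root of each factor in \eqref{eq:Z}, we find that the Hellinger affinity $\varkappa=\bE Z^{1/2}(\bx)$ satisfies
\begin{equation}\label{eq:aff}
\varkappa^{-2}=\prod\Big(1+\frac{r_k^2(\rho-1)^2}{2v_k}\Big)\cdot\exp\Big(\frac{s^2}2\sum\frac{m_k^2}{1+v_k^2}\Big).
\end{equation}
Put
$$
\lambda=1+\rho,\qquad z_1=\frac{(\rho-1)^2}{2\lambda},\qquad z_2=\frac{s^2}{4n\lambda^2},\qquad z=z_1+z_2.
$$
We have $\max(1,v_k)\le\lambda$, and $1+r_k^2z_1\ge(1+z_1)^{r_k^2}$ by Bernoulli's inequality. Hence
$$
\varkappa^{-2}\ge(1+z_1)^ne^{nz_2}\ge(1+z)^n.
$$
Also $2z_1=\lambda-4+4/\lambda$, so $\lambda\le4(1+z)$, and \eqref{eq:rho} gives
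$$
1+\frac{|\bx|^2}{64n}=1+\frac{\lambda^3z_1+4\lambda^2z_2}{64}\le1+z(1+z)^3\le(1+z)^4.
$$
Thus, for all $N$, $\bth$, and $\bx\in U_N(\bth)$,
\begin{equation}\label{eq:tail}
\bE Z^{1/2}(\bx)\le\Big(1+\frac{|\bx|^2}{64n}\Big)^{-n/8}.
\end{equation}
The right side is nonincreasing in $n$. Choose $N_0$ so that $n\ge4p$ for $N>N_0$ and $\bth\in K$. Then $|\bx|^p\,\bE Z^{1/2}(\bx)\le(256p)^{p/2}$, which is R4.
\end{proof}

Assumption \eqref{eq:bdry} was used only when $n<4R^2$. So, for fixed $K$ and $R$, the inequality in R3 holds for all large $N$ under \eqref{eq:div} alone, with absolute constants.

The variables $\eta_N,\zeta_N$ and the evaluation \eqref{eq:aff} of the affinity by means of \eqref{eq:gauss} are taken from \cite{CKL}. The three main steps differ from that paper as follows.
\begin{itemize}
\item For R1, \cite{CKL} uses a strong law of large numbers, Wiener chaos, and the multivariate fourth moment theorem of \cite{NPS}. These are replaced by orthogonality and Proposition~\ref{prop:Q}(1).
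\item For R3, \cite{CKL} separates small and large $N$ and needs bounds on $\bE Z^{1+\varepsilon}$. In \eqref{eq:upper} each score is integrated against its own density, so no such moment occurs.
\item For R4, \cite{CKL} relies on the asymptotic location of the maximum of a product of $N$ functions of $\tau$. Bernoulli's inequality turns the product into a single power and gives the explicit bound \eqref{eq:tail}.
\end{itemize}
Differentiating a root of the density along a segment is a classical device; see \cite[Chapter III]{IK}. General results for non-identically distributed observations go back to \cite{IK75}, and a recent treatment of local asymptotic normality for stationary Gaussian arrays is \cite{CM}. No theorem from these works is used above.

\section{Vanishing Noise Intensity}\label{sec:small}

This section shows that the treatment of R3 loses nothing, even when $\sigma_*=0$. It is not needed for Theorem~\ref{th:main}. We keep the notation \eqref{eq:J} and \eqref{eq:D}.

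\begin{theorem}\label{th:sharp}
\leavevmode
\begin{enumerate}
\item For every open $\Theta$ and all $\bx,\by\in U_N(\bth)$,
$$
c\min(1,D)^8\le J(f,g)\le C\min(1,D)^8.
$$
Consequently, R3 is equivalent to the deterministic inequality
$$
\min(1,D^2)\le B(1+R^a)|\bx-\by|,
$$
with the same quantifiers as in R3.
\item If $\Theta$ is a product of two open intervals, bounded or not, then R3 is equivalent to \eqref{eq:bdry}.
\end{enumerate}
\end{theorem}

\begin{proof}
The upper bound in (1) combines \eqref{eq:upper} with $J(f,g)\le\int(f+g)=2$. For the lower bound, note that $J$ and $D$ depend only on the two parameter points being compared, so we may take $(\theta_0,\sigma_0^2)$ as the base point. If $s,\rho,v_k$ now refer to $(\theta_1,\sigma_1^2)$, then $D^2=s^2+2n(\rho-1)^2$ and $1\le v_k\le1+D$. With $d=\min(1,D)$, formula \eqref{eq:aff} gives
$$
\varkappa^{-2}\ge1+\frac{D^2}{4(1+D)^2}\ge1+\frac{d^2}{16}.
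$$
Using H\"older's inequality in the last step, we get
\begin{align*}
\frac{d^2}{17}\le1-\varkappa^2\le2(1-\varkappa)&=\int\big(f^{1/2}-g^{1/2}\big)^2\\
&\le16\int\big(f^{1/8}-g^{1/8}\big)^2(f+g)^{3/4}\le32\,J(f,g)^{1/4}.
\end{align*}
This proves (1).

In (2), sufficiency was shown above, and \eqref{eq:bdry} is automatic if $\sigma_*>0$. Suppose that $\sigma_*=0$ and that R3 holds for a one-point set $K=\{\bth\}$. Fix $k\le N$. If $p_k/q_k\ge\sigma/2$, there is nothing to prove. Otherwise take $p_k/q_k<\epsilon<\sigma/2$ and define $\bx,\by\in U_N(\bth)$ by $\bth(\bx)=(\theta,\epsilon^2)$ and $\bth(\by)=(\theta,4\epsilon^2)$. The $k$-th term of \eqref{eq:D} gives $D^2\ge\frac12$, while
$$
|\bx|,|\by|<\sqrt n,\qquad|\bx-\by|=3\epsilon^2\vartheta^{-1}\sqrt{n/2}.
$$
Part (1) and R3 with $R=\sqrt n$ imply $1\le C_K(1+n)^{2+a/2}\epsilon^8$. Letting $\epsilon\downarrow p_k/q_k$ and using \eqref{eq:n}, we obtain \eqref{eq:bdry} with $\gamma=(4+a)/16$.
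\end{proof}

The step of \cite{CKL} that fails in the counterexample after \eqref{eq:J} is the deduction of R3, for fixed $N$, from smoothness of $Z^{1/8}$ in the standard deviations. The derivatives blow up when a standard deviation tends to zero.

\section{Examples}\label{sec:ex}

We illustrate the results with the Dirichlet heat equation on $(0,\pi)$. Take $\mu_k=k^2$, $\nu_k=0$, $q_k=1$, $0\le p_k\le1$, and $\Theta=(0,+\infty)^2$. Then \eqref{eq:div} holds and $N/4\le S_N\le N$. By Theorem~\ref{th:main}, all the models below become regular once $\vartheta$ is restricted to $(\vartheta_0,+\infty)$ for any $\vartheta_0>0$.

\smallskip\noindent\textbf{Positive $p_k$.}
If $p_k=k^{-b}$ with $b\ge0$, then \eqref{eq:bdry} holds and the model is regular on all of $\Theta$. If $p_k=e^{-k}$, then R3 fails by Theorem~\ref{th:sharp}.

\smallskip\noindent\textbf{All $p_k$ equal to zero.}
Here R3 fails, but the maximum likelihood estimator still behaves well. Since $r_k=1$ and $v_k=\rho$, for $N\ge2$ the maximum of \eqref{eq:Z} over $s\in\bR$ and $\rho>0$ is attained at
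$$
s=\eta_N,\qquad\tau=\zeta_N-\eta_N^2/\sqrt{2N}.
$$
This point converges in law to $\mathcal N(0,I_2)$, and it lies in $U_N(\bth)$ with probability tending to one.

\smallskip\noindent\textbf{One $p_k$ equal to zero.}
Let $p_1=0$ and $p_k=1$ for $k\ge2$. The event $\{Y_1<0\}$ has probability greater than $\frac12$. On this event, consider $L_N(-Y_1,\epsilon^2)$ as $\epsilon\to0$. Its first factor is $(2\pi\epsilon^2)^{-1/2}$, and the other factors have positive limits. So the likelihood is unbounded on $\Theta$ for every $N$, and no maximum likelihood estimator exists. The mechanism is the familiar one from normal mixtures \cite{KW}. Thus an assumption beyond \eqref{eq:div} is needed for the statistical conclusions as well as for R3.

\begin{thebibliography}{9}

\bibitem{CM}
C.~H. Chong and F.~Mies.
\newblock Likelihood asymptotics of stationary Gaussian arrays.
\newblock Preprint arXiv:2502.09229, 2025.

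\bibitem{Cialenco2018}
I.~Cialenco.
\newblock Statistical inference for SPDEs: an overview.
\newblock {\em Stat. Inference Stoch. Process.}, 21(2):309--329, 2018.

\bibitem{CK}
I.~Cialenco and H.-J. Kim.
\newblock Parameter estimation for discretely sampled stochastic heat equation driven by space-only noise.
\newblock Preprint arXiv:2003.08920, 2020.

\bibitem{CKL}
I.~Cialenco, H.-J. Kim, and S.~V. Lototsky.
\newblock Statistical analysis of some evolution equations driven by space-only noise.
\newblock arXiv:1904.02182. Numbering and comments refer to the version of April 2019.

\bibitem{Curtiss}
J.~H. Curtiss.
\newblock A note on the theory of moment generating functions.
\newblock {\em Ann. Math. Statist.}, 13:430--433, 1942.

\bibitem{IK75}
I.~A. Ibragimov and R.~Z. Khasminskii.
\newblock Properties of maximum likelihood and Bayesian estimators for not identically distributed observations.
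\newblock {\em Theory Probab. Appl.}, 20(4):689--697, 1976.

\bibitem{IK}
I.~A. Ibragimov and R.~Z. Khasminskii.
\newblock {\em Statistical Estimation: Asymptotic Theory}.
\newblock Springer-Verlag, New York, 1981.

\bibitem{KW}
J.~Kiefer and J.~Wolfowitz.
\newblock Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters.
\newblock {\em Ann. Math. Statist.}, 27:887--906, 1956.

\bibitem{NPS}
I.~Nourdin, G.~Peccati, and Y.~Swan.
\newblock Entropy and the fourth moment phenomenon.
\newblock {\em J. Funct. Anal.}, 266(5):3170--3207, 2014.

\end{thebibliography}
\end{document}
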